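# Exact Recovery for the Sparse Interactive Model by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the exact recovery theorem of Lu, Liang, Sun and Bi for matrix completion with side information. The setting is theirs: orthonormal features that represent the target exactly, and noiseless entries sampled uniformly. At their sample size, with high probability, the constraints alone determine the solution. The proof uses Bessel's inequality and one expectation.

This note reproves the exact recovery theorem of Lu, Liang, Sun and Bi, Theorem 1 in the supplement of [1]. Their argument takes ten lemmas. Following Xu, Jin and Zhou [2], it combines matrix Bernstein inequalities with a dual certificate built by the golfing scheme [3, 4]. We need neither tool. We also dispense with the condition on $\|G_0\|_1$ that their proof adds in its first lemma.

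Section 1 contains the whole proof. Section 2 gives examples that explain the hypotheses, and Section 3 credits related work. The $\epsilon$-recovery and convergence theorems of [1] are separate results and are not treated here.

## 1 Sampling Complexity of Exact Recovery

Let $F\in\mathbb R^{m\times n}$ have rank $r\ge1$, and put $N=\max(m,n)$. The feature matrices $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$ have columns $x_i$ and $y_j$. We assume $F=X^TG_0Y$ for some $G_0\in\mathbb R^{a\times b}$, and write $E_0=F$.

The sample $\Omega$ consists of $|\Omega|$ positions drawn uniformly from $[m]\times[n]$, with or without replacement. The operator $R_\Omega$ keeps the sampled entries and sets the others to zero. For weights $\lambda_G,\lambda_E\ge0$, the problem analyzed in the exact recovery proof of [1] is

$$
\min_{G,E}\ \lambda_G\|G\|_1+\lambda_E\|E\|_*
\quad\text{subject to}\quad E=X^TGY,\quad R_\Omega(E)=R_\Omega(F). \tag{1}
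$$

Here $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm. If $F=U\Sigma V^T$ is a compact singular value decomposition, the coherence parameters are

$$
\mu_0=\max_{i,j}\Big\{\frac mr\|U^Te_i\|^2,\ \frac nr\|V^Te_j\|^2\Big\},\qquad
\mu_1=\frac{mn}{r}\max_{i,j}\,(UV^T)_{ij}^2,
$$

$$
\mu_{XY}=\max_{i,j}\Big\{\frac ma\|x_i\|^2,\ \frac nb\|y_j\|^2\Big\}.
$$

Let $\Sigma_X$ and $\Sigma_Y$ be the diagonal matrices of nonzero singular values of $X$ and $Y$. Logarithms are natural.

**Theorem 1** *Let $p>1$, $\mu=\max(\mu_0,\mu_{XY})$ and $\sigma=\max(\|\Sigma_X^{-1}\|_*,\|\Sigma_Y^{-1}\|_*)$. Put $q_0=\frac12(1+\log a-\log r)$ and*

$$
T_0=\frac{128p}{3}\sigma\mu\max(\mu_1,\mu)\,r(a+b)\log N,\qquad
T_1=\frac{8p}{3}\sigma^2\mu^2(ab+r^2)\log N.
$$

*Suppose that $XX^T=I_a$, $YY^T=I_b$, $T_1\ge q_0T_0$, and*

$$
|\Omega|\ge\frac{64p}{3}\sigma\mu\max(\mu_1,\mu)(1+\log a-\log r)\,r(a+b)\log N. \tag{2}
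$$

*Then $(G_0,E_0)$ is the unique optimizer of (1) with probability at least*

$$
1-4(q_0+1)N^{-p+1}-2q_0N^{-p+2}.
$$

We prove slightly more. The failure probability is at most $N^{-40p}$, one event works for all weights, and the hypothesis $T_1\ge q_0T_0$ is unnecessary.

The starting point is that orthonormality gives $\Sigma_X=I_a$ and $\Sigma_Y=I_b$. Since $\sigma$ is defined by nuclear norms,

$$
\sigma=\max(a,b),\qquad\text{and so}\qquad \sigma(a+b)\ge2ab. \tag{3}
$$

Thus (2) supplies more linear equations than $G$ has entries, and it suffices to show that they have full rank. Lemma 1 states this deterministic condition, and Lemma 2 bounds the probability that it fails.

**Lemma 1** *Assume that*

$$
\textbf{A1}\qquad \text{the only } G\in\mathbb R^{a\times b}\text{ with }x_i^TGy_j=0\text{ for all }(i,j)\in\Omega\text{ is }G=0.
$$

*Then $(G_0,E_0)$ is the only feasible point of (1), and hence its unique optimizer.*

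*Proof.* The pair $(G_0,E_0)$ is feasible. Any feasible $(G,E)$ satisfies $x_i^T(G-G_0)y_j=0$ on $\Omega$. By A1, $G=G_0$, and then $E=X^TG_0Y=E_0$. ∎

### 1.1 A1 fails with small probability

Put $L=\mu_{XY}^2ab$. For orthonormal features $\sum_i\|x_i\|^2=a$, so $\mu_{XY}\ge1$ and $L\ge1$.

**Lemma 2** *If $XX^T=I_a$ and $YY^T=I_b$, then A1 fails with probability at most $ab\,e^{-|\Omega|/L}$.*

*Proof.* Draw the positions one at a time. Let $K_t$ be the space of matrices $G$ with $x_i^TGy_j=0$ at each of the first $t$ positions, and let $d_t=\dim K_t$. Then $d_0=ab$, and A1 says that $d_{|\Omega|}=0$.

Condition on the first $t$ draws. Choose a basis $B_1,\dots,B_{d_t}$ of $K_t$ that is orthonormal for the Frobenius inner product, and set

$$
w_{ij}=\sum_{k=1}^{d_t}(x_i^TB_ky_j)^2=\sum_{k=1}^{d_t}\langle B_k,x_iy_j^T\rangle^2 .
$$

Orthonormality of the features and Bessel's inequality give, respectively,

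$$
\sum_{i,j}w_{ij}=\sum_{k=1}^{d_t}\|X^TB_kY\|_F^2=d_t,
\qquad
w_{ij}\le\|x_i\|^2\|y_j\|^2\le\frac{L}{mn}.
$$

Hence at least $mn\,d_t/L$ positions have $w_{ij}>0$. None of them has been drawn yet, because $w_{ij}=0$ at every drawn position. In either sampling model, the next draw is therefore one of them with probability at least $d_t/L$.

Such a draw imposes a nontrivial linear equation on $K_t$ and lowers its dimension by one. Any other draw leaves $K_t$ unchanged. It follows that

$$
\mathbb E[d_{t+1}\mid\text{first }t\text{ draws}]\le(1-1/L)\,d_t .
$$

Iterating, and using that $d_{|\Omega|}$ is a nonnegative integer, we obtain

$$
\mathbb P(d_{|\Omega|}\ne0)\le\mathbb E\,d_{|\Omega|}\le ab\,(1-1/L)^{|\Omega|}\le ab\,e^{-|\Omega|/L}. \qquad ∎
$$

### 1.2 Proof of Theorem 1

Since $F=X^TG_0Y$, we have $1\le r\le a$, and so $(1+\log a-\log r)\,r\ge1$. Also $\mu\max(\mu_1,\mu)\ge\mu_{XY}^2$. By (2) and (3),

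$$
|\Omega|\ge\frac{64p}{3}\,\mu_{XY}^2\cdot2ab\,\log N=\frac{128p}{3}\,L\log N .
$$

Orthonormality forces $a\le m$ and $b\le n$, so $ab\le N^2$. By Lemma 2, A1 fails with probability at most

$$
N^{2-128p/3}\le N^{-40p}\le4(q_0+1)N^{-p+1}+2q_0N^{-p+2}.
$$

When A1 holds, Lemma 1 gives the conclusion. ∎

The same two lemmas show that, for orthonormal features and any $\delta\in(0,1)$, exact recovery holds with probability at least $1-\delta$ as soon as

$$
|\Omega|\ge\mu_{XY}^2\,ab\,\log(ab/\delta). \tag{4}
$$

This bound does not involve $r$, $\mu_0$ or $\mu_1$.

## 2 Sharpness Analysis

The proof relies on the size of $\sigma$, on orthonormality, and on the constraint $E=X^TGY$. We show that the natural weakening of each one makes the theorem false. Nothing in this section is needed for Theorem 1. We write $\mathbf 1$ for the all-ones vector.

### 2.1 The factor $\sigma$ cannot be removed

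If $\sigma$ were defined by operator norms, it would equal $1$ for orthonormal features. The following example rules out that version.

**Proposition 1** *Fix $\lambda_G>0$ and $\lambda_E\ge0$. Let $m=n=a=b$, $X=Y=I_n$ and $F=\mathbf 1\mathbf 1^T$. Then $(G_0,E_0)$ is not optimal in (1) for any sample with*

$$
|\Omega|<\frac{\lambda_G}{\lambda_G+\lambda_E}\,ab .
$$

*Consequently, for these weights, Theorem 1 is false with $\sigma$ replaced by $1$.*

*Proof.* The pair $G=E=R_\Omega(F)$ is feasible. This matrix is a sum of at most $|\Omega|$ matrices $e_ie_j^T$, so its objective value is at most $(\lambda_G+\lambda_E)|\Omega|<\lambda_Gn^2$. The value at $(G_0,E_0)$ is at least $\lambda_Gn^2$.

In this example $r=\mu_0=\mu_1=\mu_{XY}=1$. Take $p=3$, replace $\sigma$ by $1$, and let $n\to\infty$. Then $T_1\ge q_0T_0$ eventually holds, and the right side of (2) is $O(n\log^2n)=o(n^2)$. At that sample size recovery always fails, while the asserted success probability tends to $1$. ∎

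The logarithm in (4) is also needed. In the same example, setting one unobserved entry of $F$ to zero lowers the $\ell_1$ norm by $1$ and raises the nuclear norm by at most $1$. If $\lambda_G>\lambda_E$, recovery therefore requires every position to be drawn. With replacement this is the coupon collector's problem, whose threshold is $(1+o(1))\,ab\log(ab)$. For fixed $\delta$, this matches (4) with the same leading constant.

### 2.2 Full row rank cannot replace orthonormality

**Proposition 2** *With the parameters defined as in Section 1, Theorem 1 is false for every choice of weights if $X$ and $Y$ are only required to have full row rank.*

*Proof.* Take $m=n\ge2$, $a=2$, $b=1$ and

$$
X=\frac1{\sqrt n}\begin{pmatrix}(\mathbf 1-e_1)^T\\ e_1^T\end{pmatrix},\qquad
Y=\frac{\mathbf 1^T}{\sqrt n},\qquad
G_0=\begin{pmatrix}1\\1\end{pmatrix}.
$$

Then $F=\mathbf 1\mathbf 1^T/n$, $r=\mu_0=\mu_1=\mu_{XY}=1$ and $\sigma=\sqrt n+\sqrt{n/(n-1)}$. For $p=3$ and large $n$, we have $T_1\ge q_0T_0$, and the right side of (2) is $O(\sqrt n\log n)$. A sample of that size meets the first row with probability at most $|\Omega|/n\to0$.

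If the first row is missed, then $G=(1,0)^T$ and $E=(\mathbf 1-e_1)\mathbf 1^T/n$ are feasible. They satisfy $\|G\|_1<\|G_0\|_1$ and $\|E\|_*<\|E_0\|_*$. The true success probability thus tends to $0$, while the asserted one tends to $1$. ∎

The bound (4) does extend to features of full row rank, provided $\mu_{XY}$ is computed from orthonormal bases of their row spaces. Indeed, A1 is unaffected when $X$ and $Y$ are multiplied on the left by invertible matrices.

### 2.3 A quadratic penalty cannot replace the constraint

The algorithm of [1] replaces $E=X^TGY$ by the penalty $\frac12\|X^TGY-E\|_F^2$, whereas the exact recovery proof there keeps the equality. Keeping it is necessary when $\lambda_G>0$. Moving from $(G_0,E_0)$ to $((1-\varepsilon)G_0,E_0)$ changes the penalized objective by

$$
\tfrac12\varepsilon^2\|F\|_F^2-\varepsilon\lambda_G\|G_0\|_1,
$$

which is negative for small $\varepsilon>0$, whatever the sample.

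## 3 Related Work

For the pure nuclear norm objective, Xu, Jin and Zhou [2] obtain recovery from about $r(a+b)$ entries, up to coherence and logarithmic factors. Ledent et al. [5] extend the certificate method to non-orthonormal features. Without side information, Hariri [6] and Yan et al. [7] recently reached the optimal order $\mu_0rn\log n$ for $n\times n$ matrices. These results cover underdetermined systems, and we do not reprove them. By Proposition 1, a rate of order $r(a+b)$ times logarithms cannot hold in general for (1) with fixed weights and $\lambda_G>0$.

The conclusion of Lemma 2 is of a known kind. Ipsen and Wentworth [8] use a matrix Chernoff bound to show that sampled rows of an incoherent orthonormal matrix have full rank, and Király and Theran [9] study reconstruction under a similar coherence condition. The ingredients of our direct proof are also standard:

- The numbers $w_{ij}$ are the leverage scores of the subspace $X^TK_tY$.
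- The recursion for $\mathbb E\,d_t$ is a multiplicative drift argument [10].
- Gomez-Leos and López [11] track the dimension of a sampled span in rank-one tensor completion.
- Candès and Recht [12, Section 5.1] relate injectivity of sampling to coupon collecting.

The contribution of this note is the reduction of Theorem 1 to A1 through (3), together with a proof of A1 that needs no concentration inequality.

## References

[1] J. Lu, G. Liang, J. Sun, and J. Bi. A sparse interactive model for matrix completion with side information. *Advances in Neural Information Processing Systems 29*, 2016, with supplementary material.

[2] M. Xu, R. Jin, and Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. *Advances in Neural Information Processing Systems 26*, 2301–2309, 2013.

[3] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57:1548–1566, 2011.

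[4] B. Recht. A simpler approach to matrix completion. *Journal of Machine Learning Research*, 12:3413–3430, 2011.

[5] A. Ledent, R. Alves, Y. Lei, Y. Guermeur, and M. Kloft. Generalization bounds for inductive matrix completion in low-noise settings. *AAAI*, 2023. arXiv:2212.08339.

[6] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[7] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[8] I. C. F. Ipsen and T. Wentworth. The effect of coherence on sampling from matrices with orthonormal columns, and preconditioned least squares problems. arXiv:1203.4809, 2012.

[9] F. J. Király and L. Theran. Coherence and sufficient sampling densities for reconstruction in compressed sensing. arXiv:1302.2767, 2013.

[10] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

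[11] A. Gomez-Leos and O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431, 2024.

[12] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772, 2009.
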